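# Self-sustained oscillations of the damped second order denoising flow on rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped flow of Baravdish, Svensson, Gulliksson and Zhang is an unforced telegraph equation whose diffusivity is computed from a Gaussian blur of the image. We ask whether it can keep moving forever, and show that it can. We work on an arbitrary rectangle, with the image extended by reflection. For every exponent $1\le p<2$ and all positive damping and smoothing parameters, the equation has infinitely many nonstationary time-periodic classical solutions. If the damping exceeds an explicit constant, which is zero for irrational aspect ratios, there is also an image made of three cosines whose evolution from rest is global, smooth and bounded, but has no limit. These solutions have high frequency and very large amplitude.

*Keywords:* damped flow; image denoising; telegraph-diffusion equation; periodic solutions; parametric resonance; averaging.

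*Mathematics Subject Classification:* 35B10, 35B40, 35L72, 94A08.

## 1. Introduction.

Many denoising methods take the observed image as the initial value of an evolution equation and stop the evolution at a suitable time. The equation is expected to simplify the image and eventually to flatten it. In the model of Perona & Malik (1990), the diffusivity decreases with the gradient in order to protect edges. Catté *et al.* (1992) made this model well-posed by taking the gradient of a blurred image, and Ratner & Zeevi (2011) studied a version with inertia. Combining the two ideas gives

$$
u_{tt}+\eta u_t-\operatorname{div}\big(g(|\nabla G_\sigma\star u|^2)\nabla u\big)=0\ \text{ in }\Omega,\qquad \partial_nu=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

where $\eta>0$ and $G_\sigma$ is the Gaussian of variance $\sigma>0$. For denoising, the image is released from rest:

$$
u(\cdot,0)=u_0,\qquad u_t(\cdot,0)=0. \tag{1.2}
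$$

Cao *et al.* (2010) introduced (1.1) with the Perona–Malik diffusivity. The damped flow of Baravdish *et al.* (2018) is the case $g(y)=(\varepsilon+y)^{(p-2)/2}$, with $\varepsilon>0$ and $1\le p\le2$.

Baravdish *et al.* view their model as a regularized heavy ball with friction (Attouch *et al.*, 2000). Their Theorem 3.1 asserts that, on $C^2$ domains, global bounded solutions converge exponentially to constants, and their stopping rules are derived from it. However, the blur sits inside the diffusivity only, so the force is no longer the gradient of the original energy. *Can this force do enough work to compensate the friction forever?*

Later studies of related models concern well-posedness on finite time intervals (Majee *et al.*, 2019a,b; Kumar & Ray, 2026). Dong *et al.* (2019) study decay for the second order total variation flow, which has no blur and does have an energy. For abstract heavy ball systems with a cocoercive nonpotential force, Attouch & Maingé (2011) prove convergence under strong damping and give a linear counterexample under weak damping. A *prescribed* oscillating wave speed is known to amplify waves (Colombini *et al.*, 1979; Ghisi & Gobbino, 2019), and a *negative* nonlinear damping can sustain periodic waves (Kosovalić & Pigott, 2023). We know of no earlier example of a bounded nonconvergent solution of (1.1).

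Throughout the paper we assume the following.

**(A)** $\Omega=(0,L_1)\times(0,L_2)$, and $u$ is extended by even reflection before it is blurred. The function $g$ is smooth and positive on $[0,\infty)$, and $g'(0)<0$.

Reflection is the customary convention (Weickert, 1998). Assumption (A) covers the damped flow for $1\le p<2$ and the model of Cao *et al.* We prove two results.

* For all $\eta,\sigma>0$, equation (1.1) has infinitely many nonstationary time-periodic solutions (Theorem 5.1). Hence it has no strict Lyapunov functional, however strong the damping.
* If $\eta\ge16\sqrt{g(0)}\,d(\Omega)$, then (1.1)–(1.2) has a smooth, bounded, nonconvergent solution (Theorem 6.1).

Here $d(\Omega)$ is the infimum of the positive elements of $L_1^{-1}\mathbb Z+L_2^{-1}\mathbb Z$, so it vanishes when $L_1/L_2$ is irrational. On the unit square with $p=1$ and $\varepsilon=10^{-3}$, the condition holds for $\eta\ge90$. This includes the value $\eta=300$ recommended by Baravdish *et al.* Thus the conclusion of their Theorem 3.1 fails on rectangles, where their method is implemented. We make no claim about $C^2$ domains.

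The mechanism involves three modes. The lowest is small, but it is essentially the only one that survives the blur, so it controls the diffusivity. It is driven by the second mode. The resulting oscillation of the diffusivity amplifies the third mode, which passes energy back to the second through a slight mismatch of frequencies.

Section 2 rescales the equation, and Section 3 analyses two reduced ordinary differential equations. Section 4 controls the high frequencies. The theorems are proved in Sections 5 and 6, and Section 7 discusses their scope.

## 2. The flow at high frequency: Scaling and resonances.

By reflection, (1.1) is an equation on a torus. The diffusivity and its time derivative are locally Lipschitz functions of $(u,u_t)\in L^2\times H^{-1}$ with values in every $C^j$. The usual iteration with linear energy estimates therefore gives a unique local solution for smooth data. It is smooth, depends continuously on the data, and continues as long as $(u,u_t)$ is bounded in $H^1\times L^2$.

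For positive integers $j_1,j_2$, put $k_i=\pi j_i/L_i$, $k^2=(k_1^2+k_2^2)/2$ and $c=\sqrt{g(0)}$. Define $h,\delta,\Theta$ by

$$
h=\frac{\eta}{2\sqrt{10}\,ck},\qquad k_{1,2}^2=k^2\Big(1\pm\frac52h\delta\Big),\qquad \Theta^2=\frac{2g(0)}{|g'(0)|}\,\frac{e^{2\sigma k^2}}{hk^2}.
$$

Then

$$
\delta=\frac{4\sqrt{10}\,\pi c}{5\eta}\cdot\frac{k_1+k_2}{2k}\Big(\frac{j_1}{L_1}-\frac{j_2}{L_2}\Big).
$$

Call $\delta_*>0$ *admissible* if $\delta\to\delta_*$ along a sequence with $j_1,j_2\to\infty$. Every element of $L_1^{-1}\mathbb Z+L_2^{-1}\mathbb Z$ is a limit of $j_1/L_1-j_2/L_2$ along such a sequence. So the admissible numbers contain an infinite arithmetic progression. Since $4\sqrt{10}\pi/5<8$,

$$
\eta\ge16c\,d(\Omega)\quad\Longrightarrow\quad\text{some }\delta_*\in(0,\tfrac12]\text{ is admissible.} \tag{2.1}
$$

Below, $h\to0$ always means a limit along the sequence of a fixed admissible number.

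Set $z=(k_1x_1,k_2x_2)$, $s=\sqrt{10}\,ckt$ and $u=\Theta U$. With $'=\partial_s$ and $\nabla_h=(k_1\partial_{z_1},k_2\partial_{z_2})/(\sqrt{10}k)$, equation (1.1) becomes

$$
U''+2hU'+\mathcal AU=0,\qquad \mathcal A=-\nabla_h\cdot(A\nabla_h),\qquad A=1-h\beta:=\frac{g(|\nabla G_\sigma\star u|^2)}{g(0)}. \tag{2.2}
$$

We work with functions

$$
U=\sum_nU_n\phi_n,\qquad \phi_n=\cos lz_1\cos mz_2,\qquad n=(l,m),\quad l,m\text{ odd and positive}.
$$

They satisfy the Neumann condition. The class is invariant, because $\beta$ is then even and $\pi$-periodic in each variable. We write

$$
U_{11}=hq,\qquad \lambda_n=\frac{|n|}{\sqrt{10}},\qquad \chi_n=\frac{l^2-m^2}4,\qquad \|U\|_j^2=\|U\|_{H^{j+1}}^2+\|U'\|_{H^j}^2 .
$$

Let $b=2|\nabla\phi_{11}|^2=1-\cos2z_1\cos2z_2$ and $B=-\operatorname{div}(b\nabla)$. Extending $U_n$ evenly in $l$ and $m$, we have

$$
(BU)_n=|n|^2U_n-\frac14\sum_{n'-n=(\pm2,\pm2)}(n\cdot n')\,U_{n'}.
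$$

In particular,

$$
\begin{aligned}
(BU)_{11}&=\tfrac52U_{11}-\tfrac12(U_{31}+U_{13})-\tfrac32U_{33},\\
(BU)_{31}&=10U_{31}-\tfrac32U_{13}-\tfrac12U_{11}-\tfrac72U_{51}-\tfrac92U_{53},
\end{aligned} \tag{2.3}
$$

and symmetrically for $(BU)_{13}$. The coefficient $(BU)_{33}$ involves neither $U_{31}$ nor $U_{13}$.

**Lemma 2.1.** *Suppose that $|q|+|q'|\le C_0$ and $\|U\|_{L^2}+\|U'\|_{L^2}\le h^{-1}$. Then, in every $C^j$,*

$$
\beta=q^2b+O(h),\qquad \beta'=(q^2)'b+O(h). \tag{2.4}
$$

*If $U$ also solves (2.2), then for each fixed $n$,*

$$
U_n''+2hU_n'+(\lambda_n^2+h\delta\chi_n)U_n=\tfrac h{10}q^2(BU)_n+O(h^2\|U\|_{L^2}), \tag{2.5}
$$

$$
5q''+q+\tfrac14q^2(U_{31}+U_{13}+3U_{33})=O(h+h\|U\|_{L^2}). \tag{2.6}
$$

*Proof.* The operator $\mathcal G=e^{\sigma k^2}G_\sigma\star$ fixes $\phi_{11}$. For small $h$, it multiplies every other $\phi_n$ by at most $e^{-\sigma k^2(|n|^2-2)/4}$. Since $k$ is a constant multiple of $1/h$, the function $w=h^{-1}\mathcal GU$ equals $q\phi_{11}$ up to an exponentially small error in every $C^j$. The same holds for the time derivatives.

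The argument of $g$ in (2.2) is $20h|\nabla_hw|^2g(0)/|g'(0)|$, and $\sqrt{10}\,\nabla_h=\nabla+O(h)$. Taylor's formula gives (2.4). Projecting (2.2) on $\phi_n$ gives (2.5). The case $n=(1,1)$, divided by $h$, gives (2.6). ∎

The *shell* $\lambda$ is the set of indices with $\lambda_n=\lambda$. Shell $1$ is $\{(3,1),(1,3)\}$, and only $(1,1)$ lies below it. The index $(3,3)$ forms a shell by itself. Let $B_\lambda$ be the compression of $B$ to a shell. It is real symmetric, and $\|B_\lambda\|\le20\lambda^2$ because $0\le b\le2$.

**Lemma 2.2.** *Every integer shell is odd. Suppose that $B$ couples $n$ to $n'$, and let $j\in\mathbb Z$. Then $|\lambda_n-\lambda_{n'}|<1$, and $\lambda_n+\lambda_{n'}=2j$ implies $\lambda_n=\lambda_{n'}=j$.*

*Proof.* The first claim follows from $l^2+m^2\equiv2\pmod 8$. Next, $|\lambda_n-\lambda_{n'}|\le\sqrt{8/10}$. If the sum is $2j$, then the difference $(\lambda_n^2-\lambda_{n'}^2)/2j$ is rational, so both numbers are rational. A rational $\lambda$ with $10\lambda^2\in\mathbb Z$ is an integer, so the two numbers are equal. ∎

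## 3. Two reduced equations.

Put $Z_n=U_n-iU_n'/\lambda_n$. Then (2.5) reads

$$
Z_n'=i\lambda_nZ_n+h\Big\{\bar Z_n-Z_n+\frac{i\delta\chi_n}{2\lambda_n}(Z_n+\bar Z_n)-\frac{iq^2}{20\lambda_n}\big(B(Z+\bar Z)\big)_n\Big\}+O(h^2\|U\|_{L^2}). \tag{3.1}
$$

On shell $1$ we use the variables

$$
S=\tfrac14(Z_{31}+Z_{13})=Ne^{i\theta},\qquad D=\tfrac14(Z_{31}-Z_{13}).
$$

### 3.1 The mode seen by the blur

If $U_{33}$ is negligible, (2.6) suggests $q=Q(\theta)/N$, where

$$
5Q''+Q+Q^2\cos\theta=0. \tag{3.2}
$$

On functions of $\theta$ alone, a prime denotes $d/d\theta$.

**Lemma 3.1.** *Equation (3.2) has a smooth even solution with $Q(\theta+\pi)=-Q(\theta)$ and the following properties.*

*(a) The linearization $5v''+(1+2Q\cos\theta)v=0$ has Floquet multipliers $e^{\pm2\pi\mu}$ over the period $2\pi$, with $\mu>0$.*

*(b) Write $Q^2=\sum_{j\in\mathbb Z}a_je^{2ij\theta}$, $P=20a_1-3a_0$ and $\kappa=6(a_0+a_1)/P$. Then*

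$$
a_j\ge0,\qquad P>0,\qquad \tfrac12\le\kappa\le\tfrac43,\qquad 40\lambda a_\lambda\le P/2\quad\text{for odd }\lambda\ge3.
$$

*Proof.* **Existence.** Consider the functions $f=\sum_{j\ge1\text{ odd}}f_j\cos j\theta$ with

$$
f_1=1,\qquad f_j\ge0,\qquad \sum_{j\ge3}(5j^2-1)f_j\le2.
$$

They form a compact convex subset of $\ell^1$, on which $f(0)\le23/22$. The cosine coefficients $c_j$ of $f^2\cos\theta$ satisfy $c_j\ge0$, $c_1\ge3/4$ and $\sum c_j=f(0)^2$. The continuous map $f_j\mapsto4c_j/((5j^2-1)c_1)$ preserves the set, because

$$
4\Big(\frac43\Big(\frac{23}{22}\Big)^2-1\Big)<2.
$$

Schauder's theorem gives a fixed point $f$. With $Q_1=4/c_1\le16/3$, the function $Q=Q_1f$ solves (3.2).

**Part (a).** For odd $j$ we have $|\cos j\theta|\le j|\cos\theta|$, and $\sum_{j\ge3}jf_j\le3/22$. Hence

$$
0<Q\le\tfrac{16}3\cdot\tfrac{25}{22}\cos\theta\quad\text{on }[0,\pi/2).
$$

With $y=\cos^2\theta$, the potential $\mathcal V=(1+2Q\cos\theta)/5$ is therefore at most $0.2+2.5y$. Let $v_1,v_2$ solve $v''+\mathcal Vv=0$ with initial values $(1,0)$ and $(0,1)$.

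The function $\psi=\sin\theta+0.09\sin3\theta=(0.91+0.36y)\sin\theta$ satisfies

$$
-\psi''-\mathcal V\psi\ge(0.008+0.893y-0.9y^2)\sin\theta>0\quad\text{on }(0,\pi/2].
$$

So $v_2'\psi-v_2\psi'$ increases from zero while $v_2>0$. It follows that $v_2>0$ on $(0,\pi/2]$. Since $\psi'(\pi/2)=0$, also $v_2'(\pi/2)>0$.

The function $Q$ solves a Hill equation with the smaller potential $(1+Q\cos\theta)/5$, and $Q'(0)=Q(\pi/2)=0$. By Sturm comparison, $v_1$ vanishes in $(0,\pi/2)$. By Sturm separation from $v_2$, it has only one zero in $(0,\pi/2]$. Thus $v_1(\pi/2)<0$.

For an even $\pi$-periodic potential, half the trace of the monodromy over $\pi$ is $2v_1(\pi/2)v_2'(\pi/2)-1$ (Magnus & Winkler, 1966, Chapter 1). This is less than $-1$, which proves (a).

**Part (b).** We have $a_j=\frac14Q_1^2\sum_{i\in2\mathbb Z+1}f_{|i|}f_{|2j-i|}\ge0$. Consequently

$$
\tfrac14Q_1^2\le a_1\le a_0\le\tfrac12(1+22^{-2})Q_1^2 .
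$$

This gives $P>3Q_1^2$ and $0.49\le a_1/a_0\le1$, and the bounds on $\kappa$ follow. For odd $\lambda\ge3$,

$$
\frac{\lambda a_\lambda}{Q_1^2}\le\frac\lambda4f_\lambda^2+\frac\lambda2\sum_{j\ge\lambda+2}f_j\le\frac{\lambda}{(5\lambda^2-1)^2}+\frac{\lambda}{5(\lambda+2)^2-1}<0.03,
$$

which gives the last inequality. ∎

### 3.2 The averaged system

Put $q=Q(\theta)/N$ in (3.1), and keep only the terms that oscillate at frequency $\lambda_n$. By Lemma 2.2, what remains on the shell $\lambda\ge1$ is $Z'=i\lambda Z+h\mathcal M_\lambda(N,\theta)Z$, where

$$
\mathcal M_\lambda(N,\theta)Z=-Z+\frac{i\delta}{2\lambda}\chi Z-\frac{i}{20\lambda N^2}B_\lambda\big(a_0Z+a_\lambda e^{2i\lambda\theta}\bar Z\big). \tag{3.3}
$$

Here $\chi=\operatorname{diag}(\chi_n)$, and $a_\lambda=0$ if $\lambda$ is not an integer. This reduction will be justified in Sections 5 and 6. With $R=P/(40N^2)$, Lemma 3.1(b) gives

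$$
\operatorname{Re}\langle\mathcal M_\lambda Z,Z\rangle\le\Big(-1+\frac{40\lambda a_\lambda}{P}R\Big)|Z|^2\le\Big(-1+\frac R2\Big)|Z|^2\qquad(\lambda>1). \tag{3.4}
$$

By (2.3), the system on shell $1$ is

$$
\begin{aligned}
S'&=iS+h\Big[-S+i\delta D-\frac{17i}{40N^2}(a_0+a_1)S\Big],\\
D'&=iD+h\Big[-D+i\delta S-\frac{23i}{40N^2}\big(a_0D+a_1e^{2i\theta}\bar D\big)\Big].
\end{aligned}
$$

Write $\delta D/S=X-iY$ and $\mathbf w=(X,Y,R)$. For $\delta\ne0$ and $S\neq0$, direct substitution turns this system into

$$
\mathbf w'=h\Phi(\mathbf w),\qquad \theta'=1+h\big(X-17(a_0+a_1)R/P\big), \tag{3.5}
$$

where

$$
\Phi(\mathbf w)=\big(2Y(R-X),\ \ X^2+\kappa RX-Y^2-\delta^2,\ \ 2R(1-Y)\big).
$$

The field $\Phi$ vanishes at

$$
\mathbf w_*=(R_*,1,R_*),\qquad (1+\kappa)R_*^2=1+\delta^2,\quad R_*>0. \tag{3.6}
$$

Let $N_*$ and $1+h\nu_*$ be the corresponding values of $N$ and $\theta'$. Both $N_*^{-2}$ and $\nu_*$ are fixed multiples of $R_*$.

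**Lemma 3.2.** *The matrix $\Phi'(\mathbf w_*)$ is invertible for every $\delta$. If $0\le\delta\le\frac12$, then $R_*<1$ and all its eigenvalues have negative real part. In that case some orbit of $\Phi$ that starts in $\{Y=0,\ R>0\}$ converges to $\mathbf w_*$.*

*Proof.* The characteristic polynomial is

$$
x^3+4x^2+(4+2\kappa R_*^2)x+8(1+\kappa)R_*^2.
$$

Zero is not a root. By the Routh–Hurwitz criterion, the polynomial is stable when $R_*^2<2$. For $\delta\le\frac12$ we have $R_*^2\le5/6$.

Choose $X_1>R_*$ so close to $R_*$ that $(X_1,1,X_1)$ is attracted to $\mathbf w_*$. It suffices to show that the backward orbit of this point reaches $Y=0$. Let a dot denote differentiation along $-\Phi/2$, and set

$$
v=X/R,\qquad \Psi=X^2+\kappa RX,\qquad J=(X^2+Y^2+\delta^2)/X.
$$

Then

$$
\frac{\dot X}X=Y\Big(1-\frac1v\Big),\qquad \dot v=v-Y,\qquad 2\dot Y=Y^2+\delta^2-\Psi,
$$

$$
\dot J=-\frac{Y}{vX}\big[(1+\kappa)(X^2-R_*^2)+1-Y^2\big].
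$$

Initially $\dot Y<0$. Let $(0,\tau_1)$ be the maximal interval on which $0<Y<1$. On it, $v>1$, both $v$ and $X$ increase, and both $R$ and $J$ decrease. Since $X\le J$, the orbit is bounded there.

If $X^2>Y^2+\delta^2$ at some time in this interval, then from that time on $Y$ decreases at a rate bounded away from zero. Hence $Y$ reaches $0$, as required.

Suppose instead that $X^2\le Y^2+\delta^2$ throughout. Then

$$
Y^2\ge R_*^2-\delta^2=\frac{1-\kappa\delta^2}{1+\kappa}\ge\frac14.
$$

The equation for $X$ and the boundedness of $X$ force $\tau_1<\infty$, so $Y(\tau_1)=1$. Put $\ell=(2+\kappa)/(1+\kappa)$. Using $Y\ge\delta^2$, we obtain

$$
\frac{\dot\Psi}\Psi=\Big(2-\frac\kappa{v+\kappa}\Big)\frac{\dot X}X-\frac{\kappa(1-Y)}{v+\kappa}\ge\ell\frac{\dot X}X-\frac{\kappa(1-Y)}v,
$$

$$
-\frac{\dot J}J\ge\frac{Y(1-Y^2)}{2v(Y^2+\delta^2)}\ge\frac{1-Y}{2v}.
$$

Thus $\Psi/(J^{2\kappa}X^\ell)$ is nondecreasing.

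At both ends of the interval, $J=X+(1+\kappa)R_*^2/X$. For $X\ge R_*$, this function satisfies $d\log J/d\log X\ge-\kappa/(2+\kappa)$. Since

$$
\frac{2\kappa^2}{2+\kappa}\le\frac{16}{15}<\frac{10}7\le\ell,
$$

the product $J^{2\kappa}X^\ell$ is larger at $\tau_1$ than at $0$. Therefore $\Psi(\tau_1)>\Psi(0)>1+\delta^2$, and so $\dot Y(\tau_1)<0$. This is impossible, because $Y$ reaches $1$ from below. ∎

## 4. An energy estimate.

The diffusivity varies at a rate comparable to the damping, so the ordinary energy inequality does not control the high modes. We correct the energy by a term of relative size $h$. This is a normal form step of the kind used for time-dependent linear equations by Bambusi *et al.* (2021). It works here because the oscillating part of $Q^2b$ travels faster than the waves.

**Lemma 4.1.** *Let $r\ge2$ be even, and let $\mathcal A$ be as in (2.2) with a given function $\beta$. Suppose that on $[0,s]$ we have $\|\beta\|_{C^j}+\|\beta'\|_{C^j}\le C_j$ for all $j$, and that*

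$$
|\rho'|+|\theta'-1|+\|\beta-\rho Q^2(\theta)b\|_{C^1}+\|\beta'-\rho(Q^2)'(\theta)b\|_{C^0}\le\gamma_0
$$

*for some $C^1$ functions $\rho,\theta$ of time with $|\rho|\le C_0$. If $\gamma_0$ and $h$ are small enough, every mean-zero solution of $U''+2hU'+\mathcal AU=hF$ satisfies*

$$
\|U(s)\|_r\le Ce^{-hs/2}\|U(0)\|_r+C\sup_{[0,s]}\big(\|U\|_{r-1}+\|F\|_{H^r}\big). \tag{4.1}
$$

*The constant and the smallness conditions depend only on $r$, the $C_j$ and a bound for $\delta$.*

*Proof.* By density we may assume that $U$ is smooth in space. Put $\mathcal N=\|U\|_{r-1}+\|F\|_{H^r}$. Write $f_1\equiv f_2$ if

$$
f_1-f_2=\mathcal C'+O\big((\gamma_0+h)\|U\|_r^2+\mathcal N\|U\|_r\big)\quad\text{for some }\mathcal C=O(\|U\|_r^2).
$$

Let $\Lambda=(-\nabla_h\cdot\nabla_h)^{1/2}$ and $V=\Lambda^rU$. By Leibniz's rule,

$$
V''+2hV'+\mathcal AV=-hr\nabla_h\beta\cdot\nabla_hV+O_{L^2}(h\mathcal N). \tag{4.2}
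$$

Define $E_\varphi=\int\varphi\,(V'^2+A|\nabla_hV|^2)\,dz$. The energy $E_1$ is equivalent to $\|U\|_r^2$, and

$$
h^{-1}E_1'\equiv-4\int V'^2-\rho(Q^2)'\int b|\nabla_hV|^2-2r\rho Q^2\int V'\nabla_hb\cdot\nabla_hV.
$$

Testing (4.2) with $\varphi V$ gives $\int\varphi V'^2\equiv\int\varphi|\nabla_hV|^2\equiv\frac12E_\varphi$, both for $\varphi=1$ and for $\varphi=\rho(Q^2)'b$. Testing with $bV'$ shows that the last term above is $\equiv r\rho Q^2E_b'\equiv-r\rho(Q^2)'E_b$. Hence

$$
h^{-1}E_1'\equiv-2E_1-\big(r+\tfrac12\big)\rho(Q^2)'E_b. \tag{4.3}
$$

We claim that $\rho(Q^2)'E_b\equiv0$. Let $W=A^{1/2}\Lambda V-iV'$ and $\mathcal P=A^{1/4}\Lambda A^{1/4}$. The principal symbol calculus on the torus gives

$$
W'=i\mathcal PW+O_{L^2}\big(h\|U\|_r+h\mathcal N\big),\qquad E_b=\int b|W|^2+O(\mathcal N\|U\|_r).
$$

Moreover, $\mathcal P$ is self-adjoint, and $h^{-1}(\mathcal P-|\nabla|/\sqrt{10})$ is bounded in the class of operators of order one.

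For unit vectors $\xi$, solve

$$
\big(\partial_\theta-10^{-1/2}\xi\cdot\nabla_z\big)\,\mathfrak a(\theta,z,\xi)=(Q^2)'(\theta)\,b(z)
$$

by Fourier series. Only the time frequencies $2j\neq0$ and the wave vectors $0$ and $(\pm2,\pm2)$ occur. Every divisor therefore has modulus at least $2-\sqrt{4/5}>1$, and $\mathfrak a$ is smooth.

Let $T(\theta)$ be an operator of order zero with principal symbol $\mathfrak a$. Up to $O(\gamma_0+h)$ and an operator of order $-1$, the operator $\theta'\partial_\theta T+i[T,\mathcal P]$ is multiplication by $(Q^2)'b$. Differentiating $\rho\operatorname{Re}\langle TW,W\rangle$ proves the claim.

By (4.3), there is now a function $\mathcal E=E_1-h\mathcal C$, equivalent to $\|U\|_r^2$, with $\mathcal E'\le-h\mathcal E+Ch\mathcal N^2$. Integration gives (4.1). ∎

## 5. Existence of time-periodic solutions.

**Theorem 5.1.** *Assume (A), and let $\eta,\sigma>0$. For every even $r\ge4$, equation (1.1) has a sequence of nonstationary time-periodic classical solutions with zero mean and $(u,u_t)\in C(\mathbb R;H^{r+1}\times H^r)$. Their periods tend to zero, their amplitudes tend to infinity, and their diffusivities tend uniformly to $g(0)$.*

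*Proof.* **Step 1: Choice of $\delta_*$.** For odd $\lambda\ge3$, consider the real-linear map

$$
\mathcal K_\lambda=\mathcal M_\lambda(N_*,0)-i\lambda\nu_*.
$$

Its determinant is a polynomial of degree $O(\lambda)$ in $(\delta,R_*)$. By (3.4), it is nonzero at $\delta=0$. By Bézout's theorem, it has $O(\lambda)$ zeros on the irreducible conic (3.6).

Since $Q$ is smooth, $a_\lambda=O(\lambda^{-5})$. So (3.4) also shows that $\mathcal K_\lambda$ is invertible when $0\le\delta\le K$ and $\lambda\ge CK^{1/4}$, where $K\geq1$. Thus only $O(K^{1/2})$ values of $\delta$ in $[0,K]$ make some $\mathcal K_\lambda$ singular. The admissible numbers contain an arithmetic progression, so we can fix an admissible $\delta_*$ for which every $\mathcal K_\lambda$ is invertible. From now on, starred quantities refer to $\delta_*$.

We seek a solution of (2.2) that is $2\pi$-periodic in $\theta=\omega s$, where $\omega=1+h\nu$. Write

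$$
U=U^{\rm low}+V,\qquad U^{\rm low}=hq\phi_{11}+U_{31}\phi_{31}+U_{13}\phi_{13},\qquad V=\Pi U,
$$

where $\Pi$ projects onto the remaining modes. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathcal B$ be the closed ball of radius $h^{1/2}$ in $C^1(\mathbb T;\Pi L^2)$.

**Step 2: The three low modes.** Fix $V\in\mathcal B$. On shell $1$, write $U_n=\operatorname{Re}(c_ne^{i\theta})+U_n^\perp$, where $U_n^\perp$ has no first harmonic. Fix the time origin by requiring $c_{31}+c_{13}=4N>0$.

Project (2.2) on the three low modes. Divide the $(1,1)$ equation, and the first harmonics of the other two, by $h$. The unknowns are $q,U_n^\perp\in C^2(\mathbb T)$ and the numbers $c_n,\nu$. By the expansion in Lemma 2.1, the equations converge as $h\to0$, in $C^1$ on bounded sets and uniformly in $V$. The limit system consists of

$$
\partial_\theta^2U_n^\perp+U_n^\perp=0,\qquad 5\partial_\theta^2q+q+\tfrac14q^2(U_{31}+U_{13})=0,
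$$

together with the vanishing of the first harmonics of

$$
2\nu\partial_\theta^2U_n+2\partial_\theta U_n+\delta_*\chi_nU_n-\tfrac1{10}q^2(B_1U)_n,\qquad \lambda_n=1.
$$

This system is triangular. The first equation gives $U_n^\perp=0$. The second has the solution $q=Q/N$, which is nondegenerate by Lemma 3.1(a). The last condition then becomes $\mathcal M_1(N,0)\mathbf c=i\nu\mathbf c$, where $\mathbf c=(c_{31},c_{13})$. By (3.5) and Lemma 3.2, it has the nondegenerate solution $\mathbf w=\mathbf w_*$, $\nu=\nu_*$.

For small $h$, the implicit function theorem gives $U^{\rm low}$ and $\nu$ as continuous functions of $V\in\mathcal B$. Uniformly in $V$, we have $q\to Q/N_*$ in $C^2$ and $\nu\to\nu_*$. By (2.4), the coefficient $\beta$ computed from $U^{\rm low}+V$ satisfies the hypotheses of Lemma 4.1 with $\rho=N_*^{-2}$.

**Step 3: The linear problem for the other modes.** With this $\beta$, define

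$$
\mathcal LW=\omega^2\partial_\theta^2W+2h\omega\partial_\theta W+\Pi\mathcal AW.
$$

We claim that, for small $h$ and every $F\in C(\mathbb T;\Pi H^r)$, the equation $\mathcal LW=hF$ has a unique periodic solution $W=\Pi W$, and that

$$
\sup\|W\|_r\le C\sup\|F\|_{H^r}, \tag{5.1}
$$

with $C$ independent of $h$ and $V$.

Since $(1-\Pi)\mathcal AW=O(h\|W\|_{L^2})$ in every norm, estimate (4.1) applies to $\mathcal L$. For periodic $W$, letting $s\to\infty$ gives

$$
\sup\|W\|_r\le C\sup\big(\|W\|_{r-1}+\|F\|_{H^r}\big). \tag{5.2}
$$

Suppose that (5.1) fails. Then there are periodic solutions with $h\to0$, $\sup\|W\|_r=1$ and $F\to0$. By the Arzelà–Ascoli theorem, a subsequence converges in $\sup\|\cdot\|_{r-1}$. The limit $W_0$ is nonzero by (5.2). It is a $2\pi$-periodic solution of $\partial_\theta^2W_0=\Delta W_0/10$, so

$$
W_0=\sum_{\lambda=3,5,\dots}\operatorname{Re}(\mathbf c_\lambda e^{i\lambda\theta}),
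$$

with $\mathbf c_\lambda$ supported on the shell $\lambda$.

Project $\mathcal LW=hF$ on the shell $\lambda$, take the $\lambda$th harmonic, multiply by $i/(2\lambda h)$ and pass to the limit. By Lemma 2.2, $B$ does not couple different integer shells. The result is therefore $\mathcal K_\lambda\mathbf c_\lambda=0$. Step 1 gives $W_0=0$, a contradiction. This proves (5.1) and uniqueness.

For existence we use the theorem of Hennion (1993). Suppose that a bounded operator $\mathcal T$ satisfies $\|\mathcal T^jw\|\le C\vartheta^j\|w\|+C_j|w|$ for all $j$, and that the unit ball is precompact in the weaker norm $|\cdot|$. Then the essential spectral radius of $\mathcal T$ is at most $\vartheta$.

By (4.1) and the ordinary energy estimate, the period map $\mathcal T$ of $\mathcal LW=0$ satisfies this hypothesis with $\vartheta<1$, for the norms $\|\cdot\|_r$ and $\|\cdot\|_{r-1}$. Thus $1-\mathcal T$ is Fredholm of index zero. It is injective by (5.1), hence invertible, and the claim follows.

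**Step 4: A fixed point.** Let $W(V)$ be the periodic solution of $\mathcal LW=-\Pi\mathcal AU^{\rm low}$. The right side is $hF_0+O(h^2)$ in $H^r$, where

$$
F_0=\tfrac1{10}q^2\,\Pi B(U_{31}\phi_{31}+U_{13}\phi_{13}).
$$

By (2.3), $F_0$ lies on the shells with $\lambda^2=13/5$ and $\lambda^2=17/5$. These are not integer shells, so

$$
\omega^2\partial_\theta^2W_1-\tfrac1{10}\Delta W_1=hF_0
$$

has a periodic solution $W_1=O(h)$. Then $\mathcal L(W-W_1)=O(h^2)$, and (5.1) gives $\sup\|W\|_r\le Ch$.

For small $h$, the map $V\mapsto W(V)$ therefore sends $\mathcal B$ into a compact subset of $\mathcal B$. It is continuous by this compactness and the uniqueness in Step 3. Schauder's theorem gives a fixed point, and hence a periodic solution of (2.2).

This solution is nonstationary, because $U_{31}+U_{13}$ has first harmonic $4N\cos\theta$ with $N\to N_*>0$. Finally, the period $2\pi/(\sqrt{10}\,ck\omega)$ tends to zero, $\Theta\to\infty$, and $A=1+O(h)$. ∎

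## 6. An image on which the damped flow never stops.

Theorem 5.1 does not impose the initial condition (1.2). We now meet it by combining averaging (Sanders *et al.*, 2007) with the shooting principle of Ważewski (1947).

**Theorem 6.1.** *Assume (A), and let $\eta,\sigma>0$ with $\eta\ge16\sqrt{g(0)}\,d(\Omega)$. For every even $r\ge4$, there is an image*

$$
u_0=A_1\cos k_1x_1\cos k_2x_2+A_2\cos3k_1x_1\cos k_2x_2+A_3\cos k_1x_1\cos3k_2x_2
$$

*for which the solution of (1.1)–(1.2) is global and smooth, and satisfies*

$$
\sup_{t\ge0}\big(\|u\|_{H^{r+1}}+\|u_t\|_{H^r}\big)<\infty,\qquad \liminf_{T\to\infty}\frac1T\int_0^T\|u_t\|_{L^2}^2\,dt>0.
$$

*Moreover, $u(\cdot,t)$ has no limit as $t\to\infty$, even in the sense of distributions.*

*Proof.* By (2.1), we may fix an admissible $\delta_*\le\frac12$. Let $\mathbf w_0(\tau)$ be the orbit from Lemma 3.2 for $\delta_*$. Write $\mathbf w_0(0)=(X_0,0,R_0)$, and let $N_0$ correspond to $R_0$.

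By Lemma 3.1(a), the linearization of (3.2) has Floquet solutions

$$
(v_\pm,v_\pm')=e^{\pm\mu\theta}\mathbf e_\pm(\theta),
$$

with $\mathbf e_\pm$ periodic. Since the potential is even, we may take $v_-(\theta)=v_+(-\theta)$. Independence implies $v_+(0)\ne0$, so we can normalize $\mathbf e_+(0)+\mathbf e_-(0)=(1,0)$. Along a solution of (2.2) with $S\neq0$, define $\alpha_\pm$ by

$$
(Nq,Nq')=(Q(\theta),Q'(\theta))+\alpha_+\mathbf e_+(\theta)+\alpha_-\mathbf e_-(\theta).
$$

Let $\gamma>0$ be small. For $\alpha\in[-\gamma,\gamma]$, prescribe

$$
U'(0)=0,\qquad q(0)=\frac{Q(0)+\alpha}{N_0},\qquad S(0)=N_0,\qquad D(0)=\frac{X_0N_0}{\delta},
$$

and let all other modes vanish initially. Then $u_0$ has the stated form, $\mathbf w(0)=\mathbf w_0(0)$ and $\alpha_\pm(0)=\alpha$.

Consider an interval $[0,s_1]$ on which

$$
|\alpha_+|\le\gamma,\qquad|\alpha_-|\le2\gamma,\qquad|\mathbf w(s)-\mathbf w_0(hs)|\le\gamma^{3/4},\qquad\|U\|_r\le\gamma^{-1}. \tag{6.1}
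$$

We choose first $\gamma$ and then $h$ small. Constants $C$ and $O(\cdot)$ are independent of $\gamma,h,\alpha,s_1$. The symbol $o(1)$ denotes a quantity that tends to zero with $h$ for fixed $\gamma$, uniformly in $\alpha$ and $s_1$.

Put $M=\sup_{[0,s_1]}\|U\|_r$. By (6.1), the quantities $N$, $N^{-1}$, $D$, $q$ and $q'$ are $O(1)$. So Lemma 2.1 applies, and (3.1) gives

$$
N'=o(1),\qquad\theta'=1+o(1),\qquad q^2=N^{-2}Q^2(\theta)+O(\gamma). \tag{6.2}
$$

Likewise $(q^2)'=N^{-2}(Q^2)'(\theta)+O(\gamma)$.

**Step 1: Averaging.** Fix $n$ with $\lambda_n\ge1$, and insert (6.2) into (3.1). Up to $O(\gamma|(BU)_n|)$, the expression in braces is a sum of terms

$$
f(N)e^{2ij\theta}Z_{n'}^\pm,\qquad Z^+=Z,\quad Z^-=\bar Z.
$$

Finitely many $n'$ occur, and the coefficients decay rapidly in $j$. For each term with $\varpi=2j\pm\lambda_{n'}-\lambda_n\ne0$, subtract

$$
\frac{h}{i\varpi}f(N)e^{2ij\theta}Z_{n'}^\pm
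$$

from $Z_n$. For fixed $n$, these divisors are bounded away from zero. The result is $\tilde Z_n=Z_n+o(1)$. By (3.1), (6.2) and Lemma 2.2, it satisfies

$$
\tilde Z_n'=i\lambda_n\tilde Z_n+h\Big[\big(\mathcal M_{\lambda_n}(N,\theta)\tilde Z\big)_n+O\big(\gamma|(BU)_n|\big)+o(1)\Big]. \tag{6.3}
$$

**Step 2: The higher shells.** The function $R$ is bounded. Since $\mathbf w_0\to\mathbf w_*$ and $R_*<1$, we have $R\le1$ once $hs$ exceeds a fixed constant. By (3.4), (6.3) and Grönwall's inequality, each fixed $n$ with $\lambda_n>1$ satisfies

$$
|Z_n|\le C_n\gamma M+o(1). \tag{6.4}
$$

Lemma 4.1 applies with $\rho=N^{-2}$, and gives $M\le C+C\sup\|U\|_{r-1}$. For every $K$,

$$
\|U\|_{r-1}\le CK^{-1}M+C_K\max_{|n|\le K}|Z_n|.
$$

Fixing $K$ large and using (6.4), we find $M\le C+C\gamma M+o(1)$. Hence $M\le C$.

The coefficient $(BU)_{33}$ contains no mode of shell $1$, so it is $O(\gamma)+o(1)$ by (6.4). A second application of (6.3) gives the sharper bound

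$$
|Z_{33}|\le C\gamma^2+o(1). \tag{6.5}
$$

**Step 3: The first shell.** Compute $\tilde{\mathbf w}=\mathbf w+o(1)$ from $\tilde Z_{31}$ and $\tilde Z_{13}$. By (6.3) and (3.5),

$$
\tilde{\mathbf w}'=h\big[\Phi(\tilde{\mathbf w})+O(\gamma)+o(1)\big].
$$

In the time $\tau=hs$, the difference $\mathbf d=\tilde{\mathbf w}-\mathbf w_0$ therefore satisfies

$$
\frac{d\mathbf d}{d\tau}=\Phi'(\mathbf w_0)\mathbf d+O(\gamma)+o(1).
$$

Here we used (6.1) to bound the quadratic remainder by $C\gamma^{3/2}$. The matrix $\Phi'(\mathbf w_0(\tau))$ converges to a stable matrix, so this linear equation is uniformly exponentially stable. Thus

$$
|\mathbf w(s)-\mathbf w_0(hs)|\le C\gamma+o(1).
$$

**Step 4: Shooting.** By (2.6), (6.2) and (6.5),

$$
(Nq)'=Nq'+o(1),\qquad 5(Nq')'+Nq+(Nq)^2\cos\theta=O(\gamma^2)+o(1).
$$

Subtracting (3.2) gives

$$
\alpha_\pm'=\pm\mu\alpha_\pm+O(\gamma^2)+o(1). \tag{6.6}
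$$

By Steps 2 and 3 and by (6.6), the last three inequalities in (6.1) remain strict. A solution can therefore reach the boundary of (6.1) only at $\alpha_+=\gamma$ or at $\alpha_+=-\gamma$. By (6.6), it then crosses outwards transversally.

The two corresponding sets of parameters $\alpha$ are disjoint and relatively open in $[-\gamma,\gamma]$. They contain $\gamma$ and $-\gamma$, respectively. Since the interval is connected, some $\alpha$ lies in neither. Its solution satisfies (6.1) throughout its lifetime, so it is global and bounded.

For this solution,

$$
U_{31}+U_{13}=4N\cos\theta,\qquad U_{31}'+U_{13}'=-4N\sin\theta,
$$

with $N$ bounded below and $\frac12\le\theta'\le2$. The remaining assertions follow. ∎

## 7. Conclusion.

Under (A), no amount of damping excludes perpetual motion in (1.1). The effect needs the blur, the inertia and the nonlinearity together. Without the blur, or with $p=2$, smooth solutions have a decreasing energy. Without the term $u_{tt}$, their $L^2$ norm decreases.

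The amplitude $\Theta$ of our solutions grows exponentially in $k^2$. They limit what can be proved about the continuous model, but they do not show that ordinary photographs are denoised badly.

A fixed grid also behaves differently. Suppose that $\ddot{\mathbf u}+\eta\dot{\mathbf u}+\mathbf K(t)\mathbf u=0$, with symmetric $0\le\mathbf K\le K_0$. Then

$$
\frac12\frac d{dt}\big(|\dot{\mathbf u}+\eta\mathbf u|^2+|\dot{\mathbf u}|^2\big)\le-\big(\eta-\sqrt{K_0}\big)\big(|\dot{\mathbf u}|^2+\langle\mathbf K\mathbf u,\mathbf u\rangle\big).
$$

So $\eta>\sqrt{K_0}$ excludes nonstationary periodic solutions on the grid. Theorem 5.1 shows that the continuous model has no such threshold.

We have not settled whether Theorem 6.1 holds for weak damping when the aspect ratio is rational, or whether the two theorems extend to smooth domains.
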